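# Adjusting for treatment switches when the effect differs between patients: sharp bounds from randomization if later treatment is no more effective

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses that use randomization as an instrument to adjust for crossover usually give switchers the same treatment effect as other patients. We show what a trial reveals without this assumption, when control patients can cross over at scheduled visits and the outcome is survival to a fixed time. We impose two inequalities within each group of patients who share a history: treatment does not lower their survival probability, and its effect per unit of remaining time does not grow when its start is postponed. Switching may depend on unmeasured prognosis and benefit, and may be deterministic.

We determine the exact identified set for survival without crossover, with arbitrary baseline and time-varying covariates. Its upper end is the observed control survival. Its lower end follows from an explicit backward recursion, which credits crossover with the survival of the earliest switchers. We give an estimating function whose mean is a valid lower bound even when its working models are wrong. Without covariates, and with complete follow-up, we construct a confidence interval whose expected length is optimal up to a constant at every distribution that meets a mild condition on mortality.

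*Keywords*: Effect heterogeneity, Hypothetical estimand, Instrumental variable, Partial identification, Treatment switching

## 1 Introduction

The ICH E9 addendum [1] asks investigators to state how intercurrent events enter the question that a trial should answer. When control patients can cross over to the experimental treatment, that question is often how long they would have lived without crossover. Michiels, Vandebosch and Vansteelandt [2] explain how easily the answer comes to rest on extrapolation. In the HELIOS trial, which they re-analyze, 63% of the control patients crossed over.

Inverse probability weighting [3] needs all confounders of switching to be measured, and needs patients who do not switch after every history. A protocol that offers crossover upon progression can remove those patients. Instrumental variable methods avoid both requirements. They include the rank preserving structural failure time model [4], the structural cumulative survival models of [2, 5, 6], and the rank invariant model of [7]. These methods instead tie the effect in switchers to the effect in other patients, through a common effect or common ranks. The common effect assumption is a long-standing concern in health technology assessment [8]. As noted in [2], switchers may be a very different subgroup, and physicians may select them precisely because they are expected to benefit. External controls [9] offer a way out, but give up randomization.

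Bounds are the remaining option. Those that use only the range of the outcome [10] are very wide when most patients switch. Monotone and concave response assumptions can narrow bounds for a treatment chosen at one time [11, 12], and linear programming can combine shape restrictions with an instrument [13]. For deterministic rescue treatment, Tamano [14] recently obtained sharp longitudinal bounds. There the effects in switchers are sensitivity parameters, whose limits come from the analyst or from external data.

In this paper, we let the experimental arm supply those limits. The idea is that a patient who switches at time $s$ has spent that time without treatment. If the treatment is valuable to such patients, and was no less effective earlier on, then the delay must have cost lives. That cost is part of the intention-to-treat difference. The argument never equates the effects in different groups of patients.

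Our main result (Theorem 1) turns this idea into the exact identified set, for any switching rule and any measured history. To our knowledge, these are the first sharp bounds on survival without crossover that use the randomized comparison while allowing switching to select on the treatment effect. Without covariates, the same worst case applies on every monotone effect scale (Theorem 2). Theorems 3 and 4 concern inference.

Several tools are borrowed. The lower bound is a trimming bound, in the spirit of Lee [15]. Using duality to keep a bound valid under misspecification follows [16, 17]. The lower bound on interval length uses a standard two-point argument [18].

## 2 Estimands

Fix a horizon $\tau$. Let $p_0$ and $p_1$ be the probabilities of surviving beyond $\tau$ in the experimental and control arms. Patients in the experimental arm stay on their assigned treatment. Let $\theta$ be the survival probability if all patients stayed on control.

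The treatment policy risk ratio is $p_0/p_1$, and the hypothetical risk ratio of [2] is $p_0/\theta$. Since $p_0$ is identified, the problem is to learn $\theta$. Its *identified set* consists of the values that $\theta$ takes over all laws that satisfy our assumptions and generate the observed data.

## 3 Instrumental variable bounds

### 3.1 Notation

Visits take place at $0=t_0<\dots<t_{M-1}$, with $M\ge2$ and $t_{M-1}<t_M=\tau$. Let $Z=1$ denote the control arm and $Z=0$ the experimental arm, and write $E_z$ and $P_z$ for conditioning on $Z=z$.

Let $T(m)$ be the survival time if control is given until $t_m$ and experimental treatment thereafter. Put $Y(m)=I\{T(m)>\tau\}$, so that $\theta=E\{Y(M)\}$. The observed versions are $T$ and $Y$.

In the control arm, $J\in\{1,\dots,M-1\}$ is the visit of crossover, which requires $T>t_J$. We put $J=M$ for patients who do not cross over, including those who die on control. Define
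$$R_m=I(T>t_m,\ J\ge m),\qquad D_m=I(T>t_m,\ J>m).$$
Thus $R_m$ indicates arriving at visit $m$ on control, and $D_m$ indicates continuing on it.

The history $\mathcal F_m$ is generated by the baseline covariates $L$, by $(R_i,D_i)$ for $i\le m$, and by the covariates measured at visits $i\le m$ with $R_i=1$. It includes the decision at visit $m$, and stops growing after crossover or death. Covariates take values in standard Borel spaces.

### 3.2 Model

Let $w_m$ be a known function of $\mathcal F_m$, bounded away from zero and infinity. The *default weights* are $w_m=\tau-t_m$. The standardized effect of starting treatment at visit $m$, rather than never, is
$$\gamma_m=R_m\,E_1\{Y(m)-Y(M)\mid\mathcal F_m\}/w_m .$$
The model consists of two inequalities:

**(M1)** $\gamma_m\ge0$ for $m=0,\dots,M-1$.

**(M2)** $D_m\gamma_m\ge E_1(\gamma_{m+1}\mid\mathcal F_m)$ for $m=0,\dots,M-2$.

With the default weights, (M2) says that for patients who continue on control at visit $m$,
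$$\frac{E_1\{Y(m)-Y(M)\mid\mathcal F_m\}}{\tau-t_m}\ \ge\ \frac{E_1\{Y(m+1)-Y(M)\mid\mathcal F_m\}}{\tau-t_{m+1}}. \tag{1}$$
Both sides concern the same patients. Those among them who switch at the next visit may benefit far more, or far less, than the others.

Other weights relax or tighten the model. For instance, multiplying $w_m$ by $\Gamma>1$ after progression lets the effect per unit of time increase by that factor upon progression.

With the default weights, the model covers the following cases (Appendix A). In each, the patient-specific quantities may be unobserved and may determine the visit of crossover.

- Each patient has an arbitrary hazard under treatment, and control adds a patient-specific hazard $\beta_i(t)\ge0$ that does not increase with $t$.
- The same holds, and time on control also leaves a nonnegative carry-over effect that depends on the lag.
- Treatment multiplies remaining life by a patient-specific factor of at least one, and each patient's untreated survival time has a nonincreasing density.

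It is useful to compare this with [2]. There, postponing treatment from $t_m$ to $t_{m+1}$ multiplies survival by $\exp\{-\beta(t_{m+1}-t_m)\}$ among patients with $D_m=1$. The no-current treatment value interaction assumption extends this to patients with $J=m$.

As stated in the arXiv version of [2], these conditions do not restrict the further effect of postponing a switcher's treatment beyond $t_{J+1}$. That effect can be altered without changing the data. The formula $p_0/\theta=e^{\beta\tau}$ therefore requires the stronger reading that the same factor applies to switchers at all later visits. Under that reading, and with $\beta\ge0$, their model is a special case of ours, with histories consisting of $L$ and past treatment.

### 3.3 Assumptions

1. **Randomization.** $Z$ is independent of $L$, of the potential survival times, and of the records that would be observed under either assignment.
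2. **Consistency and exclusion restriction.** $T=T(0)$ if $Z=0$, and $T=T(J)$ if $Z=1$.
3. **No anticipation.** For $m\ge1$, if either $T(m)$ or $T(M)$ is at most $t_m$, then $T(m)=T(M)$.

We assume neither positivity nor the absence of unmeasured confounding.

We work with complete follow-up to $\tau$. Suppose instead that a censoring time $C$ is independent of all other variables given $L$, with $P(C>\tau\mid L)>0$. The uncensored law is then identified, and Theorems 1 and 2 are unchanged. No artificial censoring is needed.

### 3.4 Identification

#### 3.4.1 Sharp bounds

Write $v=w_J$ for switchers. On $\{D_m=1\}$, define the observable *budgets*
$$B_0=E_0(Y\mid L)-E_1(Y\mid L),\qquad B_m=P_1(T\le\tau\mid\mathcal F_m)\quad(m\ge1).$$
Let $\rho\in[0,1]$ be a function of the history at crossover, with $\rho=0$ if $J=M$. It represents the proportion by which the survival probability of these switchers would fall without crossover. Products containing $\rho$ are zero for non-switchers.

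Call $\rho$ *feasible* if, for $m=0,\dots,M-2$,
$$E_1\{\rho Y(w_m/v-1)\mid\mathcal F_m\}\le B_m\quad\text{on }\{D_m=1\}. \tag{2}$$
The left side is the least survival that these patients must have lost by not starting treatment at visit $m$. At baseline, randomization tells us how much they lost. At later visits, the loss cannot exceed their mortality.

Suppose that $B_0\ge0$ almost surely. The worst feasible $\rho$ is found as follows.

1. Start from $\rho^{(M-1)}=I(J<M)$.
2. For $m=M-2,\dots,0$, leave the weight unchanged on $\{D_m=0\}$. On $\{D_m=1\}$:
   - (a) For $0\le k\le w_m$, compute $F_m(k)=E_1\{\rho^{(m+1)}Y(w_m/v-1)I(v>k)\mid\mathcal F_m\}$.
   - (b) Let $k_m$ be the smallest such $k$ with $F_m(k)\le B_m$.
   - (c) Set $\rho^{(m)}=\rho^{(m+1)}\{I(v>k_m)+r_mI(v=k_m)\}$. Here $r_m$ is the largest value in $[0,1]$ for which $\rho^{(m)}$ satisfies (2) at visit $m$.
3. Set $\theta_L=p_1-E_1(\rho^{(0)}Y)$.

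With the default weights, step 2 removes the latest switchers from the worst case until the budget is met.

**Theorem 1.** *Suppose that $B_0\ge0$ almost surely. Under Assumptions 1–3, (M1) and (M2), the identified set for $\theta$ is exactly $[\theta_L,p_1]$.*

*With the default weights, the model is compatible with the data if and only if $B_0\ge0$ almost surely. The identified set is then unchanged if we require, more strongly, that every curve $t_j\mapsto E_1\{Y(j)\mid\mathcal F_m\}$, $j\ge m$, be nonincreasing and convex on $\{R_m=1\}$.*

For the default weights, let $\Delta=p_0-p_1$. Let $O=t_J/(\tau-t_J)$ be the ratio of a switcher's time on control to the time that remains. For $\delta\ge0$, define
$$\Phi(\delta)=\max\{E_1(\rho Y):E_1(\rho YO)\le\delta\}. \tag{3}$$
To compute $\Phi(\delta)$, order the surviving switchers by time of crossover. Then count them off until their values of $O$, averaged over the arm, add up to $\delta$.

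**Corollary 1.** *Use the default weights and the assumptions of Theorem 1.*

*(i) If nobody crosses over before time $s>0$, where $s<\tau$, then $\Delta\le p_0-\theta\le(\tau/s)\Delta$.*

*(ii) Without covariates, $\theta_L\ge p_1-\Phi(\Delta)$. Equality holds if $P_1(D_m=1,T\le\tau)\ge\Delta(1-t_m/\tau)$ for $1\le m\le M-2$.*

Part (i) always applies with $s=t_1$, so the hypothetical and treatment policy null hypotheses at $\tau$ coincide. The treatment policy $p$-value for survival at $\tau$ thus remains valid for the hypothetical effect. This is the property sought in [2], now under heterogeneous effects.

#### 3.4.2 Other effect scales

Inequality (1) uses risk differences. Without covariates, we can replace it by
$$P_1\{Y(m)=1\mid D_m=1\}\ge\Psi_m\big[P_1\{Y(m+1)=1\mid D_m=1\},\ P_1\{Y(M)=1\mid D_m=1\}\big] \tag{4}$$
for $m\le M-2$. Here $\Psi_m(a,b)\in[0,\infty]$ is defined for $0\le b\le a\le1$. It is nondecreasing in $a$, nonincreasing in $b$, and satisfies $\Psi_m(a,a)=a$.

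Put $h_m=(\tau-t_m)/(\tau-t_{m+1})$. The choice $\Psi_m=b+h_m(a-b)$ gives (1). The choice $\Psi_m=b(a/b)^{h_m}$ gives the hazard difference scale of [2], with $\Psi_m(0,0)=0$ and $\Psi_m(a,0)=\infty$ for $a>0$.

Let $d_m=P_1(D_m=1)$ and $q_j=P_1(Y=1,J=j)$. For losses $e_j\in[0,q_j]$, $1\le j<M$, define
$$b_m=\frac{P_1(Y=1,D_m=1)-\sum_{j>m}e_j}{d_m},$$
$$g_{M-1}=b_{M-1},\qquad g_m=\Psi_m\Big(\frac{d_{m+1}g_{m+1}+q_{m+1}}{d_m},\,b_m\Big). \tag{5}$$
Terms and conditions for empty groups are omitted. Call $e$ *admissible* if this recursion gives $g_m\le1$ for all $m\ge1$, and $g_0\le p_0$. Let $e(x)$ be the vector with sum $x$ that fills $q_1$ first, then $q_2$, and so on.

**Theorem 2.** *Suppose that there are no covariates and $p_0\ge p_1$. Under Assumptions 1–3, (M1) and (4), the identified set for $\theta$ is $\{p_1-x:e(x)\text{ is admissible}\}$. It is an interval with upper end $p_1$.*

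The earliest switchers are therefore the worst case on every such scale, and the bound can be found by bisection.

### 3.5 Estimation

#### 3.5.1 An estimating function that tolerates misspecification

The recursion of Theorem 1 involves conditional expectations, which may be hard to model. Take any $\mathcal F_m$-measurable *working thresholds* $k_m\in[0,w_m)$, $m\le M-2$, with $k_m=0$ if $D_m=0$. Put $\kappa_{-1}=0$ and
$$\kappa_m=\max(k_0,\dots,k_m),\qquad a_m=\prod_{i=0}^m\max\Big\{1,\frac{w_i-\kappa_{i-1}}{w_i-k_i}\Big\}.$$
With $\kappa=\kappa_{M-2}$ and $a=a_{M-2}$, define
$$U_1=a_0Y-aY\,I(J<M)(1-\kappa/v)_+-(a-a_0)(1-Y),\qquad U_0=(a_0-1)Y .$$
The function $U_0$ depends only on $L$ and $Y$.

**Theorem 3.** *Suppose that Assumptions 1–3, (M1) and (M2) hold, and that $a\le\bar a$ for a constant $\bar a$.*

*(i) For all such working thresholds, $E_1(U_1)-E_0(U_0)\le\theta$.*

*(ii) If $B_0\ge0$ and the working thresholds are those of Section 3.4.1, then $E_1(U_1)-E_0(U_0)=\theta_L$. With the default weights, those thresholds always satisfy $k_m<w_m$ and give a bounded $a$.*

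*(iii) Let the thresholds be fitted on separate data, and let $\bar U_z$ be the average of $U_z$ over $n$ independent patients in arm $z$. With probability at least $1-\alpha$,*
$$\theta\ge\bar U_1-\bar U_0-\bar a\sqrt{5\log(1/\alpha)/(2n)} .$$

Misspecified working models can thus widen the interval, but cannot invalidate it.

#### 3.5.2 Optimal confidence intervals

Consider the default weights, no covariates, and $n$ independent patients per arm. Let hats denote empirical versions, and put $\varepsilon=\{\log(4/\alpha)/(2n)\}^{1/2}$. Define
$$\hat I=\Big[\hat p_1-\hat\Phi\{(\hat\Delta+2\varepsilon)_+\}-2\varepsilon,\ \ \hat p_1+\varepsilon\Big],\qquad \ell_n=\Phi(\Delta+n^{-1/2})+n^{-1/2}.$$
Call an interval *honest* if it covers $\theta$ with probability at least $1-\alpha$ under every law that satisfies Assumptions 1–3, (M1) and (M2).

**Theorem 4.** *Let $0<\alpha\le1/4$.*

*(i) The interval $\hat I$ is honest. At every law in the model, its expected length is at most $C_\alpha\ell_n$, where $C_\alpha$ depends only on $\alpha$.*

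*(ii) Suppose that, for some $c>0$, the observed law satisfies $c\le p_1\le p_0\le1-c$ and*
$$P_1(D_m=1,T\le\tau)\ge c(1-t_m/\tau),\qquad1\le m\le M-2 .$$
*Then every honest interval has expected length at least $c^2\ell_n/32$ at that law.*

The constants do not depend on the number or spacing of the visits.

The theorem shows what heterogeneity costs near the null. Suppose that $\Delta=0$ and $t_1\le\tau/2$. Suppose also that $P_1(Y=1,t_J\le s)$ lies between positive constant multiples of $(s/\tau)^\nu$ for $t_1\le s\le\tau/2$, where $\nu>0$. Then, for $n\ge4^{\nu+1}$,
$$\ell_n\asymp\min\Big\{\frac{\tau}{t_1\sqrt n},\ n^{-\nu/(2\nu+2)}\Big\}. \tag{6}$$
A fixed initial period without crossover gives root-$n$ precision. If visits are frequent and survivors switch at a steady rate from the start ($\nu=1$), the best rate is $n^{-1/4}$, even though $\theta$ is point identified.

## 4 Numerical illustration

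The following population values are invented. They are chosen to give a treatment policy risk ratio of 1.08, as reported for HELIOS in [2]. Let $\tau=30$ months, $p_0=0.80$ and $p_1=0.74$, with survivors in the control arm distributed as follows.

| Month of crossover | 6 | 12 | 18 | 24 | none |
|---|---|---|---|---|---|
| Proportion of the arm | 0.02 | 0.08 | 0.14 | 0.16 | 0.34 |
| $O$ | 1/4 | 2/3 | 3/2 | 4 | |

Assume that $P_1(D_m=1,T\le\tau)\ge0.05$ at months 6, 12 and 18, so that Corollary 1(ii) is exact.

The budget is $\Delta=0.06$. The first two groups use $0.0050+0.0533$ of it. What remains covers a further $0.0011$ from the third group. Hence $\theta_L=0.74-0.1011=0.639$.

| Assumption | $\theta$ | Hypothetical risk ratio |
|---|---|---|
| (M1) only | [0.340, 0.740] | [1.08, 2.35] |
| (M1) and (M2) | [0.639, 0.740] | [1.08, 1.25] |
| (M1) and (4), hazard difference scale | [0.646, 0.740] | [1.08, 1.24] |
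| One common hazard difference | 0.725 | 1.10 |

The last row solves $E_1(Ye^{\beta t_J})=p_0$. In this example, (M2) and randomization remove three quarters of the range for $\theta$, and the choice of scale matters little. Narrowing the remaining interval to the value 1.10 is the work of the common effect assumption.

## 5 Discussion

Randomization remains informative about survival without crossover when patients differ in their response to treatment and are selected on it. Under (M1) and (M2), Theorem 1 describes exactly how informative it is. The interval can be reported next to a common effect estimate, to show how much that estimate owes to homogeneity.

The model is still an assumption. With the default weights, its only testable consequence is $B_0\ge0$. It can fail for a treatment that acts mainly after progression, in which case progression-dependent weights should be explored. The upper end of the interval is $p_1$, so the model can rule out exaggerated corrections but cannot establish a benefit beyond the treatment policy effect.

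Sharpness refers to one horizon. Imposing the model at all horizons, or imposing one of the special cases of Section 3.2, may give a smaller set. Optimality of the confidence interval is proved only without covariates. Switching in both directions is not covered.

# Appendices

## A Models with patient-specific effects

Let a latent variable $V$ determine $L$, the covariates that would be recorded on control while the patient is alive, and the intended visit of crossover. Write $\pi_V(t_j)=P\{Y(j)=1\mid V\}$. We show that the default model holds if $\pi_V$ is nonincreasing and convex.

An event $A\in\mathcal F_m$ contained in $\{R_m=1\}$ has the form $A'\cap\{T(M)>t_m\}$, with $A'\in\sigma(V)$. For $j\ge m$, no anticipation shows that $Y(j)=1$ implies $T(M)>t_m$. Hence
$$E_1\{Y(j)I_A\}=E_1\{\pi_V(t_j)I_{A'}\},\qquad j\ge m .$$
The right side is nonincreasing and convex in $t_j$, which gives (M1) and (1). If $\pi_V$ is log-convex, so is the right side, by Hölder's inequality. This gives (4) on the hazard difference scale.

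In the first two examples of Section 3.2,
$$\pi_V(s)=\pi_V(0)\exp\Big[-\int_0^s\Big\{\beta_V(u)+\int_0^{\tau-u}c_V(x)\,dx\Big\}du\Big],$$
where $c_V(x)\ge0$ is the carry-over effect at lag $x$. The integrand is nonnegative and nonincreasing, so $\pi_V$ is nonincreasing and log-convex.

In the third example, $\pi_V(s)=G_V\{s+(\tau-s)/f_V\}$, with a factor $f_V\ge1$ and a convex survival function $G_V$. This is nonincreasing and convex. ∎

## B Proof of Theorem 1

The proof uses three lemmas. The first derives the constraints, the second shows that there are no others, and the third solves the resulting optimization problem.

**Lemma 1.** *Under Assumptions 1–3, (M1) and (M2), there is a feasible $\rho$ with $\theta=p_1-E_1(\rho Y)$.*

**Proof.** Define
$$e=\sum_{j=1}^{M-1}I(J=j)E_1\{Y-Y(M)\mid\mathcal F_j\}.$$
On $\{J=j\}$ with $j<M$, consistency gives $e=v\gamma_j$. By (M1), $0\le e\le E_1(Y\mid\mathcal F_j)$ there. We can therefore write $e=\rho E_1(Y\mid\mathcal F_j)$, with $\rho\in[0,1]$ a function of $\mathcal F_j$.

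Non-switchers have $Y=Y(M)$. By iterated expectations, on $\{D_m=1\}$,
$$E_1\{Y(M)\mid\mathcal F_m\}=E_1(Y-\rho Y\mid\mathcal F_m). \tag{7}$$
Taking $m=0$ and using randomization gives the formula for $\theta$.

Next, $\gamma_{m+1}=D_{m+1}\gamma_{m+1}+I(J=m+1)\gamma_{m+1}$. Iterating (M2), and using $D_{M-1}\gamma_{M-1}\ge0$, gives
$$\gamma_m\ge E_1(e/v\mid\mathcal F_m)=E_1(\rho Y/v\mid\mathcal F_m)\quad\text{on }\{D_m=1\}.$$
Multiplying by $w_m$ and adding (7) yields
$$E_1\{Y(m)-Y\mid\mathcal F_m\}\ge E_1\{\rho Y(w_m/v-1)\mid\mathcal F_m\}.$$
For $m\ge1$, the left side is at most $B_m$, because $Y(m)\le1$. For $m=0$, it equals $B_0$ by randomization. ∎

**Lemma 2.** *Fix an observed law, any $\rho$, and $\mathcal F_m$-measurable $g_m\in[0,1]$ for $1\le m<M$. There is a full law that satisfies Assumptions 1–3, generates the observed law, and has*
$$E_1\{Y(M)\mid\mathcal F_j\}=(1-\rho)E_1(Y\mid\mathcal F_j)\ \text{ on }\{J=j\},\ j<M,$$
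$$E_1\{Y(m)\mid\mathcal F_m\}=g_m\ \text{ on }\{D_m=1\},\ 1\le m<M.$$

**Proof.** Draw $L$. Given $L$, independently draw one record from each arm. Draw $Z$ and a uniform variable $\xi$, independently of everything else.

The experimental record defines $T(0)$, and the control record defines $T(J)=T$. For a patient who dies on control, put $T(j)=T$ whenever $t_j\ge T$. Every remaining index $j\ge1$ has either $D_j=1$ or $J<j$. Define
$$Y(j)=I(\xi\le g_j)\ \text{ if }D_j=1,\qquad Y(j)=Y\,I\Big\{\xi>\rho\,\frac{t_j-t_J}{\tau-t_J}\Big\}\ \text{ if }J<j,$$
and put $T(j)=\tau+Y(j)$.

Switchers then have $T(j)>t_j$ and $T(M)>t_j$ for all $1\le j<M$. For non-switchers, either both inequalities hold or $T(j)=T(M)$. So no anticipation holds. The other claims follow directly from the construction. ∎

**Lemma 3.** *If $B_0\ge0$, then $\rho^{(0)}$ is feasible and maximizes $E_1(\rho Y)$ over all feasible $\rho$.*

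**Proof.** We work with regular conditional distributions. On $[0,w_m]$, the function $F_m$ is nonincreasing and right-continuous, and $F_m(w_m)\le0\le B_m$. So $k_m$ and $r_m$ are well defined and $\mathcal F_m$-measurable. If $k_m>0$, then $F_m(k_m)\le B_m\le F_m(k_m-)$, and $\rho^{(m)}$ satisfies (2) at visit $m$ with equality.

*Feasibility.* On $\{D_m=1\}$, the steps for visits before $m$ multiply $\rho^{(m)}$ by $I(v>\kappa)+rI(v=\kappa)$, for some $\mathcal F_m$-measurable $\kappa$ and $r\in[0,1]$. If $\kappa<w_m$, this removes only nonnegative terms from the left side of (2). If $\kappa\ge w_m$, only nonpositive terms remain. In both cases (2) continues to hold.

*Optimality.* Fix a feasible $\rho$. We prove by backward induction that, for every bounded $\mathcal F_m$-measurable $\kappa\ge0$, on $\{R_m=1\}$,
$$E_1\{\rho Y(1-\kappa/v)\mid\mathcal F_m\}\le E_1\{\rho^{(m)}Y(1-\kappa/v)_+\mid\mathcal F_m\}. \tag{8}$$
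Taking $m=0$ and $\kappa=0$ then proves the lemma.

On $\{J=m\}$, inequality (8) holds because $\rho^{(m)}=1$. On $\{D_{M-1}=1\}$, both sides vanish. This settles $m=M-1$.

Now let $m\le M-2$ and $D_m=1$. Patients who die before the next visit contribute zero. So the induction hypothesis gives (8) with $\rho^{(m+1)}$ on the right, for every $\mathcal F_m$-measurable threshold. We also use the identity
$$1-\frac{\kappa}{v}=A\Big(1-\frac kv\Big)+(A-1)\Big(\frac{w_m}{v}-1\Big),\qquad A=\frac{w_m-\kappa}{w_m-k}, \tag{9}$$
in which $A\ge1$ when $\kappa\le k<w_m$. There are three cases.

*Case $\kappa\ge k_m$.* The weights $\rho^{(m)}$ and $\rho^{(m+1)}$ agree on $\{v>\kappa\}$, so (8) follows at once.

*Case $\kappa<k_m<w_m$.* Apply (9) with $k=k_m$, the induction hypothesis at $k_m$, and (2). The left side of (8) is at most
$$A\,E_1\{\rho^{(m)}Y(1-k_m/v)\mid\mathcal F_m\}+(A-1)B_m .$$
Since $\rho^{(m)}$ uses the budget exactly, (9) shows that this equals $E_1\{\rho^{(m)}Y(1-\kappa/v)\mid\mathcal F_m\}$. This is the right side of (8), because $\rho^{(m)}=0$ on $\{v<k_m\}$.

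*Case $\kappa<k_m=w_m$.* Here $r_m=1$ and $0\le B_m=F_m(w_m)\le0$. Hence $B_m=0$, and $\rho^{(m+1)}Y=0$ almost surely on $\{v>w_m\}$. Apply (9) and the induction hypothesis with $\kappa<k<w_m$. For $k<v\le w_m$ we have $A(1-k/v)\le1-\kappa/w_m$. So the left side of (8) is at most
$$(1-\kappa/w_m)\,E_1\{\rho^{(m+1)}YI(k<v\le w_m)\mid\mathcal F_m\}.$$
As $k\uparrow w_m$, this converges to the right side of (8). ∎

**Proof of Theorem 1.** Lemmas 1 and 3 give $\theta_L\le\theta\le p_1$.

Conversely, let $\rho$ be feasible. For $1\le m<M$, on $\{D_m=1\}$, put
$$g_m=E_1\{Y+\rho Y(w_m/v-1)\mid\mathcal F_m\}.$$
We have $g_m\ge0$ because $\rho\le1$. We have $g_m\le1$ by (2), or because $\rho=0$ when $D_{M-1}=1$.

In the law of Lemma 2, equation (7) holds. Hence $\gamma_m=R_mE_1(\rho Y/v\mid\mathcal F_m)$ for $m\ge1$. This gives (M1) for $m\ge1$, and (M2) with equality for $m\ge1$. At baseline, (2) gives
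$$\gamma_0=\frac{B_0+E_1(\rho Y\mid L)}{w_0}\ge E_1(\rho Y/v\mid L)=E_1(\gamma_1\mid L)\ge0 .$$
So the model holds, with $\theta=p_1-E_1(\rho Y)$. Since $u\rho^{(0)}$ is feasible for every $u\in[0,1]$, every point of $[\theta_L,p_1]$ is attained.

Now take the default weights. Then $v<w_0$, so (2) forces $B_0\ge0$. In the law just constructed, for $j\ge\max(m,1)$ and on $\{R_m=1\}$,
$$E_1\{Y(j)\mid\mathcal F_m\}=E_1\Big\{Y+\rho Y\frac{t_J-t_j}{\tau-t_J}\ \Big|\ \mathcal F_m\Big\}.$$
This is linear and nonincreasing in $t_j$. For $m=j=0$, the value lies on or above the line, by (2). All the curves are therefore convex and nonincreasing. As such curves imply (M1) and (1), the last claim follows. ∎

**Proof of Corollary 1.** Taking expectations in (2) at baseline gives $E_1(\rho YO)\le\Delta$. Since $O\ge s/(\tau-s)$, part (i) follows, as does the inequality in (ii). For $t_J>t_m$,
$$\frac{t_J-t_m}{\tau-t_J}\le\Big(1-\frac{t_m}{\tau}\Big)O. \tag{10}$$
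Under the stated condition, a maximizer in (3) with $\delta=\Delta$ therefore satisfies all the constraints (2). ∎

## C Proof of Theorem 2

The recursion (5) is well defined. Indeed, if $b_{m+1}\le g_{m+1}\le1$, then the first argument of $\Psi_m$ lies in $[b_m,1]$, and $g_m\ge b_m$.

Given a law in the model, put $e_j=E_1[I(J=j)\{Y-Y(M)\}]$, which lies in $[0,q_j]$. Then $b_m=P_1\{Y(M)=1\mid D_m=1\}$ and $\theta=p_1-\sum_je_j$. Moreover,
$$P_1\{Y(m+1)=1,D_m=1\}=P_1\{Y(m+1)=1,D_{m+1}=1\}+q_{m+1}.$$
Backward induction, using (M1), (4) and the monotonicity of $\Psi_m$, gives $P_1\{Y(m)=1\mid D_m=1\}\ge g_m$. Hence $e$ is admissible.

Conversely, let $e$ be admissible. Apply Lemma 2 with $\rho=e_J/q_J$ (zero if $q_J=0$) and the values $g_m$ in (5). The resulting law satisfies (M1), because $e_j\ge0$, $g_m\ge b_m$ and $p_0\ge g_0$. It satisfies (4) with equality for $m\ge1$, and for $m=0$ because $p_0\ge g_0$.

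Finally, decreasing all the tail sums $\sum_{j>m}e_j$ increases every $b_m$. By backward induction it decreases every $g_m$, so it preserves admissibility. Among vectors with sum $x$, the vector $e(x)$ minimizes all tail sums at once, and these sums are nondecreasing in $x$. The vector $e(0)$ is admissible, since it gives $g_0=p_1\le p_0$. ∎

## D Proof of Theorem 3

Put $a_{-1}=1$ and $\lambda_m=a_m-a_{m-1}\ge0$. The variable $\lambda_m$ is $\mathcal F_m$-measurable, and is positive only if $D_m=1$ and $k_m>\kappa_{m-1}$. Repeated use of (9) gives, for switchers,
$$1=a\Big(1-\frac\kappa v\Big)+\sum_{m=0}^{M-2}\lambda_m\Big(\frac{w_m}v-1\Big).$$
Multiply by $\rho Y$, for a feasible $\rho$, and take expectations. By (2),
$$E_1(\rho Y)\le E_1\{aYI(J<M)(1-\kappa/v)_+\}+E(\lambda_0B_0)+E_1\{(a-a_0)(1-Y)\}. \tag{11}$$
The right side equals $p_1-E_1(U_1)+E_0(U_0)$. Lemma 1 now gives (i).

For (ii), take $\rho=\rho^{(0)}$. Among switchers, it equals one on $\{v>\kappa\}$ and zero on $\{v<\kappa\}$. If $\lambda_m>0$, then $k_m$ exceeds all earlier thresholds and is positive. On that event, $\rho^{(0)}=\rho^{(m)}$ and (2) holds with equality at visit $m$. So (11) is an equality.

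With the default weights, $F_m(\tau-t_{m+1})=0$, so $k_m\le\tau-t_{m+1}<w_m$. The $m$th factor of $a$ is then at most $\tau/(t_{m+1}-t_m)$.

For (iii), condition on the fitted thresholds. We have $U_1\in[-\bar a,\bar a]$ and $U_0\in[0,\bar a]$. By Hoeffding's inequality, $\bar U_1-\bar U_0$ exceeds its mean by more than $x$ with probability at most $\exp\{-2nx^2/(5\bar a^2)\}$. Combine this with (i). ∎

## E Proof of Theorem 4

Linear programming duality in (3) gives
$$\Phi(\delta)=\inf_{\lambda\ge0}\big[\lambda\delta+E_1\{YI(J<M)(1-\lambda O)_+\}\big]. \tag{12}$$
So $\Phi$ is concave and nondecreasing. Also $\Phi(0)=0$, and hence $\Phi(u\delta)\le u\Phi(\delta)$ for $u\ge1$.

**Proof of (i).** In the control arm, let $Q=t_J$ for survivors and $Q=\tau+1$ otherwise. Let $K$ be the supremum distance between the empirical and true distribution functions of $Q$. The Dvoretzky–Kiefer–Wolfowitz inequality [19] states that $P(K>x)\le2e^{-2nx^2}$. In particular, $E(K)\le\{\pi/(2n)\}^{1/2}$.

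Both $Y$ and the integrand in (12) are nonincreasing functions of $Q$ with values in $[0,1]$. Therefore
$$|\hat p_1-p_1|\le K,\qquad\sup_{\delta\ge0}|\hat\Phi(\delta)-\Phi(\delta)|\le K .$$
With probability at least $1-\alpha$, both $K\le\varepsilon$ and $|\hat p_0-p_0|\le\varepsilon$. On this event $\Delta\le\hat\Delta+2\varepsilon$, so $\hat I$ contains $[p_1-\Phi(\Delta),p_1]$. By Corollary 1, it contains $\theta$.

Since $E|\hat\Delta-\Delta|\le n^{-1/2}$, Jensen's inequality bounds the expected length by
$$3\varepsilon+E(K)+\Phi(\Delta+2\varepsilon+n^{-1/2})\le C_\alpha\ell_n .$$

**Proof of (ii).** Let $P$ be the given observed law, and put $\eta=c/(4\sqrt n)$. Let $P'$ change the survival probability in one arm by $\eta$, keeping the conditional laws given $Y$ fixed.

The chi-squared divergence per patient in that arm is at most $2\eta^2/c$. By Pinsker's inequality, the two laws of the sample are within total variation distance $1/4$.

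By Theorem 1, the value $p_1$ is attainable under $P$. Suppose that $p_1-x$ is attainable under $P'$. An honest interval then contains both values with $P$-probability at least $1-2\alpha-1/4\ge1/4$. Its expected length under $P$ is thus at least $x/4$. We use two choices of $P'$.

First, lower the control survival probability by $\eta$. Theorem 1 allows $x=\eta$.

Second, raise the experimental survival probability by $\eta$. Let $\rho$ attain $\Phi(\Delta+\eta)$, and note that $\Delta+\eta\le1$. By (10) and the condition on mortality, $c\rho$ is feasible under $P'$. So we may take
$$x=c\,\Phi(\Delta+\eta)\ge(c^2/4)\,\Phi(\Delta+n^{-1/2}).$$
Averaging the two lower bounds, and using $c\le1$, gives $c^2\ell_n/32$. ∎

**Proof of (6).** Put $\delta=n^{-1/2}$ and $y=\delta^{1/(\nu+1)}\le1/2$. Taking $\lambda=\tau/t_1$ in (12) gives $\Phi(\delta)\le\delta\tau/t_1$. Taking $\lambda=1/y$ gives $\Phi(\delta)\lesssim\delta/y+y^\nu=2\delta/y$.

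For the lower bound, put $x=\max(y,t_1/\tau)\le1/2$. Survivors with $t_J\le x\tau$ have probability of order $x^\nu$, and have $O\le2x$. Choosing $\rho$ constant on this group, and zero elsewhere, gives
$$\Phi(\delta)\gtrsim\min(x^\nu,\delta/x)=\delta/x .$$
Thus $\Phi(\delta)\asymp\min(\delta\tau/t_1,\delta/y)$, which is at least $\delta$. ∎
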